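\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\purest}{\mathbf{P}_{\HH}}
\newcommand{\dens}{\mathfrak{S}}
\newcommand{\HJ}{\mathsf{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Folded optimal transport and the exact extension of Riemannian distances to finite-dimensional convex sets}
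\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borsoni's folded Wasserstein pseudo-distance $D_p$ is built on a compact convex set from a distance $d$ on its extreme points. On these points $D_p\leq d$, with equality when $d$ comes from a norm. We determine for which $p$ equality is possible when the convex set is finite-dimensional and $d$ is the distance of a closed Riemannian manifold. For $1\leq p<2$ it never holds, whatever the manifold and the convex set. For $p\geq2$ it holds for an open dense set of smooth metrics on every closed manifold, the convex set being a moment body of sufficiently high degree. Genericity cannot be dropped: every closed manifold of dimension at least three carries a smooth metric for which equality fails for all $p$ and all finite-dimensional convex sets.

For the Fubini--Study distance and mixtures of $n$ identical copies of a pure state, we also show that the largest loss $d-D_p$ has exact order $1/n$ for each fixed $p<2$.
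\end{abstract}

\noindent\textbf{Key words.} convex roof, metric envelope, Wasserstein distance, moment body, Hamilton--Jacobi subsolution, cut locus, quantum optimal transport

\smallskip
\noindent\textbf{MSC codes.} 49Q22, 52A20, 53C22, 58K40, 81P16

\section*{Introduction}

Folded optimal transport, introduced by Borsoni~\cite{Bor}, turns a distance $d$ on the extreme points of a convex set $C$ into a pseudo-distance $D_p$ on $C$. One moves probability measures on the extreme points at their Wasserstein-$p$ cost, and one may at any stage replace a measure, for free, by another with the same barycenter. A single move gives the $p$-convex roof $d_{*p}$. On quantum states this is the transport cost of Beatty and Stilck Fran\c{c}a~\cite{BSF}, see also~\cite{TP}.

\medskip

\noindent The free replacements may create shortcuts between extreme points. The main result of~\cite{Bor}, Theorem~1.7 there, therefore only asserts in general that $D_p$ \emph{sub-extends} $d$. It adds that $D_p$ extends $d$ if $d$ comes from a norm, and that $D_p$ is geodesic if $d$ is. Both properties hold together for every $p$ in classical optimal transport over a Riemannian manifold $M$, where $C$ is the infinite-dimensional simplex $\Pc(M)$.

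\medskip

\noindent In this work we ask whether sub-extension can be improved to extension for the distance of a closed Riemannian manifold when $C$ is \emph{finite-dimensional}. Theorem~\ref{theo:main} answers in three parts. Below $p=2$ the improvement is impossible: a single free replacement already creates a shortcut, for every manifold and every convex set. From $p=2$ on it is possible for a generic metric on any closed manifold: if the replacements preserve sufficiently many polynomial moments, then no sequence of them shortens the distance between any two points. Finally, in dimension at least three, there are smooth metrics for which no exponent and no finite-dimensional convex set work.

\smallskip

\noindent The value $2$ comes from a comparison of scales. To exclude shortcuts at distance $s$ from the start of a geodesic, one needs an affine function of size at most of order $s^{1-p}$. If a second geodesic is almost minimizing, this function must bend at rate $1/s$. In a finite-dimensional space of functions this forces $p\geq2$. For the positive result we construct polynomial subsolutions of the Hamilton--Jacobi equation. The difficulty is to obtain exact equality with one degree for all pairs of points, including those at or near the cut locus.

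\medskip

\noindent The closest earlier results concern norms and quantum states. Besides the norm case of~\cite{Bor}, Miller~\cite{Mil} proved that $d_{*2}=D_2$ for the Frobenius distance between pure states, which is not geodesic, and left other exponents and ground distances open. The case $p=1$ is related to Rieffel's metrics on state spaces~\cite{Rie} and to embeddings into normed spaces. Katz and Katz~\cite{KK} showed that closed Riemannian manifolds embed into finite-dimensional normed spaces with distortion arbitrarily close to one. The question here is thus one of exactness. On moment bodies, $d_{*p}^p$ is the moment constrained transport cost of Alfonsi, Coyaud, Ehrlacher and Lombardi~\cite{ACEL}, who study its convergence as moments are added, see also~\cite{DNP}. That problem involves a single move, and is trivial between two extreme points. Our positive result is closer in spirit to Nie's generic finite convergence of the Lasserre hierarchy~\cite{Nie}, which concerns one polynomial optimization problem at a time.

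\smallskip

\noindent Several of our tools are borrowed. Polynomial subsolutions give lower bounds in optimal control~\cite{LHPT}, and subsolutions that are strict away from the optimal curves come from weak KAM theory~\cite{FS}. Our interpolation lemma is a variant of Kergin interpolation~\cite{Ker,MM}. The genericity argument follows the approach of Buchner~\cite{Buc} and Wall~\cite{Wal} to the cut locus, and relies on results of Malgrange and Tougeron~\cite{GG,Tou}.

\medskip

\noindent\textbf{Structure of the article.} Section~\ref{sec:defs} contains the definitions and Theorem~\ref{theo:main}, which is proved in Section~\ref{sec:proofs}. Section~\ref{sec:appli} applies it to moment constraints and to quantum states, and gives the sharp rate for the Fubini--Study distance.

\medskip

\noindent A \emph{closed manifold} is smooth, compact, connected, without boundary and of dimension $m\geq1$. Riemannian metrics are smooth, and the space of metrics carries the $C^\infty$ topology. We write $\Pc(M)$ for the Borel probability measures on $M$ and $W_p$ for the Wasserstein distance. The letters $c$ and $\kappa$ denote positive constants that may change from line to line.

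\section{Convex realizations and the extension property}\label{sec:defs}

We first recall the construction of~\cite{Bor} in our setting. Let $(M,g)$ be a closed Riemannian manifold with distance $d$.

\begin{definition}
A \emph{convex realization} of $M$ is a compact convex subset $C$ of a finite-dimensional real vector space, together with a homeomorphism from $M$ onto the set $\Ext C$ of its extreme points.
\end{definition}

\noindent No regularity of this homeomorphism is assumed, and we use it to identify $M$ with $\Ext C$. The barycenter map $r:\Pc(M)\to C$ is continuous and onto, and we set $\Pc_x:=r^{-1}(\{x\})$. The space $A(C)$ of affine functions on $C$ is finite-dimensional, and is normed by $\|f\|_\infty:=\max_M|f|$.

\begin{definition}[\cite{Bor}]
For $p\in[1,\infty)$ and $x,y\in C$, set
\begin{align*}
d_{*p}(x,y)&:=\min\{W_p(\mu,\nu)\;:\;\mu\in\Pc_x,\ \nu\in\Pc_y\},\\
D_p(x,y)&:=\inf\Big\{\sum_{j=1}^N d_{*p}(x_{j-1},x_j)\;:\;N\geq1,\ x_j\in C,\ x_0=x,\ x_N=y\Big\},
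\end{align*}
and $D_\infty:=\sup_pD_p$. We say that $D_p$ \emph{extends} $d$ if $D_p=d$ on $M\times M$.
\end{definition}

\noindent The $D_p$ are pseudo-distances, nondecreasing in $p$, and $D_p\leq d$ on $M\times M$. Hence if $D_p$ extends $d$, so does $D_q$ for every $q\geq p$. Our positive result uses the following realizations.

\begin{definition}[Moment bodies]
Given a smooth embedding $M\subset\R^k$, not necessarily isometric, and $n\geq2$, the \emph{moment body} of degree $n$ is
\[
C_n:=\conv\{(z,z^{\otimes2},\dots,z^{\otimes n})\;:\;z\in M\}.
\]
\end{definition}

\noindent The space $A(C_n)$ is identified with the restrictions to $M$ of the polynomials of degree at most $n$. Each $z_0\in M$ is the only minimizer of $|z-z_0|^2$, so $C_n$ is a convex realization of $M$. We can now state the main result.

\begin{theorem}\label{theo:main}
Let $M$ be a closed manifold of dimension $m\geq1$.
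\begin{itemize}
\item[(i)] For every Riemannian metric on $M$, every convex realization $C$ and every $p\in[1,2)$, there are $o,o'\in M$ and $x\in C$ such that
\begin{equation}\label{eq:shortcut}
d_{*p}(o,x)+d_{*p}(x,o')<d(o,o').
\end{equation}
In particular, $D_p$ does not extend $d$.

\item[(ii)] There is an open dense set of Riemannian metrics on $M$, containing all those without conjugate points, with the following property. For each metric in this set and each smooth embedding $M\subset\R^k$, there is $n_0$ such that $D_p$ extends $d$ on $C_n$ for all $n\geq n_0$ and all $p\in[2,\infty]$.

\item[(iii)] If $m\geq3$, there is a Riemannian metric on $M$ such that, for every convex realization and every $p\in[1,\infty]$, $D_p$ does not extend $d$.
\end{itemize}
\end{theorem}

\noindent The open dense set in (ii) is described in Definition~\ref{def:finitetype}. We obtain no estimate of $n_0$, and we do not know whether (iii) holds for surfaces.

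\begin{remark}[Stability]
Theorem~1.7 of~\cite{Bor} assumes that $C$ is stable, meaning that the map $(x,y)\mapsto(x+y)/2$ is open. Parts (i) and (iii) cover all realizations, stable or not. We do not claim that $C_n$ is stable. Proposition~\ref{prop:basic} shows that, for finite $p$, $(C_n,D_p)$ is nevertheless a compact geodesic metric space with the natural topology. The exponent in (i) is also optimal among stable sets, as the quantum state space shows (Proposition~\ref{prop:FS}).
\end{remark}

\section{Developments on the extension property and proof of Theorem~\ref{theo:main}}\label{sec:proofs}

We use the following standard facts~\cite{Sak}. The cut time $t_{\rm cut}$ is continuous and positive on the unit tangent bundle. The relation ``$z$ is a cut point of $o$'' is closed and symmetric, and an interior point of a minimizing geodesic is not a cut point of either end. Near a pair of points which are not cut points of each other, $d^2$ is smooth. By the implicit function theorem, it also depends there smoothly on parameters in the metric, and continuously on the metric in the $C^\infty$ topology.

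We also use the gradient inequality for nonnegative functions. If $W\geq0$ is bounded in $C^2$ on a neighborhood of fixed radius of a set, then Taylor's formula in the direction $-\nabla W$ gives, on that set,
\begin{equation}\label{eq:glaeser}
|\nabla W|^2\leq\kappa W,
\end{equation}
with $\kappa$ depending only on the radius and on the $C^2$ bound.

\begin{proposition}\label{prop:basic}
Let $p\in[1,\infty)$. On any convex realization, $D_p$ is continuous, and for all $x_0,x_1\in C$ there is $x\in C$ with $D_p(x_0,x)=D_p(x,x_1)=\frac12D_p(x_0,x_1)$. On $C_n$, it is a geodesic distance inducing the natural topology.
\end{proposition}

\begin{proof}
Let $x_j\to x$ and $\mu_j\in\Pc_{x_j}$. The space $(\Pc(M),W_p)$ is compact, and all limit points of $(\mu_j)$ belong to $\Pc_x$. Hence $d_{*p}(x_j,x)\to0$, and the triangle inequality gives the continuity of $D_p$.

Since $(\Pc(M),W_p)$ is geodesic~\cite[Chapter~7]{Vil}, a link of a chain can be split in any proportion without increasing its length. A chain of length $\ell$ from $x_0$ to $x_1$ thus yields a point at $D_p$-distance at most $\ell/2$ from both. Compactness gives a midpoint.

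Finally, the inclusion of $(M,d)$ in $C_n$ is Lipschitz. Integrating against a coupling gives $|x-y|\leq\kappa\,d_{*p}(x,y)$, and summing along chains gives $|x-y|\leq\kappa D_p(x,y)$. So $D_p$ is a distance inducing the natural topology, and a compact metric space with midpoints is geodesic.
\end{proof}

\subsection{The obstruction below the exponent two}

We start by expressing the absence of shortcuts through affine functions.

\begin{lemma}\label{lem:sandwich}
Let $C$ be a convex realization, $p\in[1,\infty)$, $o,o'\in M$, $s,s'>0$ and $\eps\geq0$. Assume that $d_{*p}(o,x)+d_{*p}(x,o')\geq s+s'-\eps$ for all $x\in C$, and set
\[
u^+:=\frac1p\Big(\frac{d(o,\cdot)^p}{s^{p-1}}-s\Big),\qquad
u^-:=\frac1p\Big(s'-\frac{d(o',\cdot)^p}{(s')^{p-1}}\Big).
\]
Then there is $f\in A(C)$ with $u^--\eps\leq f\leq u^+$ on $M$.
\end{lemma}

\begin{proof}
For $w\in C-C$, let
\[
H(w):=\inf\Big\{\int u^+\dd\mu-\int u^-\dd\nu\;:\;r(\mu)-r(\nu)=w\Big\}.
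\]
By convexity, $\frac1p(\alpha^ps^{1-p}-s)\geq\alpha-s$ for $\alpha\geq0$. The expression in the infimum is therefore at least $W_p(\delta_o,\mu)+W_p(\nu,\delta_{o'})-s-s'$, and so $H(0)\geq-\eps$. The function $H$ is finite and convex, and $0$ lies in the relative interior of $C-C$. It thus has a subgradient $\xi$ at $0$. Testing with Dirac masses gives
\[
u^+(y)-u^-(y')\geq-\eps+\xi(y)-\xi(y')\qquad\text{for all }y,y'\in M,
\]
and we take $f:=\xi+\min_M(u^+-\xi)$.
\end{proof}

\noindent The next lemma says that a minimizing geodesic can be prolonged at one end if it is shortened proportionally at the other. It is a Lipschitz property of the cut time in the spirit of~\cite{IT}.

\begin{lemma}\label{lem:slide}
Let $\gamma:\R\to M$ be a unit-speed geodesic which is minimizing on $[0,L]$, with $L>0$. There is $\Lambda>0$ such that $\gamma$ is minimizing on $[-s,L-\Lambda s]$ for all small $s>0$.
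\end{lemma}

\begin{proof}
Let $I:=\gamma([L/4,3L/4])$ and $B(s,y):=s+d(\gamma(0),y)-d(\gamma(-s),y)$. No point of $I$ is a cut point of $\gamma(0)$. Hence, for small $|s|$, the function $B$ is smooth when $y$ is near $I$, and vanishes when $y\in I$. There $\partial_sB$ is nonnegative and vanishes on $I$, so it is at most $\kappa\,d(y,I)^2$. Since also $B(0,y)=0$ and $B\leq2s$ everywhere, there is $\kappa_1>0$ such that, for small $s>0$ and all $y\in M$,
\begin{equation}\label{eq:slide1}
d(\gamma(0),y)\leq d(\gamma(-s),y)-s+\kappa_1s\,d(y,I)^2.
\end{equation}

Next let $t\in[11L/12,L]$, and assume that $\ell:=d(\gamma(t),y)\in[L/3,2L/3]$. Write $y=\exp_{\gamma(t)}(\ell w)$ with $|w|=1$. As $\exp_{\gamma(t)}(-\ell\dot\gamma(t))\in I$, we have $d(y,I)\leq\kappa|w+\dot\gamma(t)|$. By the first variation formula, the upper right derivative of $t\mapsto d(\gamma(t),y)$ is at most
\begin{equation}\label{eq:slide2}
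-\langle w,\dot\gamma(t)\rangle=1-\tfrac12|w+\dot\gamma(t)|^2\leq1-c_1d(y,I)^2,
\end{equation}
for some $c_1>0$.

Take $\Lambda:=\kappa_1/c_1$, and let $y$ be a midpoint of $o:=\gamma(-s)$ and $o':=\gamma(L-\Lambda s)$. For $t\in[L-\Lambda s,L]$ we have $d(\gamma(t),y)=L/2+O(s)$, so~\eqref{eq:slide2} applies when $s$ is small. Integrating it gives
\[
d(\gamma(L),y)\leq d(o',y)+\Lambda s-\kappa_1s\,d(y,I)^2.
\]
Adding~\eqref{eq:slide1} yields $L\leq d(o,o')-s+\Lambda s$, which is the claim.
\end{proof}

\begin{proposition}\label{prop:below}
For every convex realization and every $p\in[1,2)$, there are $o,o'\in M$ and $x\in C$ satisfying~\eqref{eq:shortcut}.
\end{proposition}

\begin{proof}
Fix $z\in M$. If every point were joined to $z$ by a unique minimizing geodesic, these geodesics would depend continuously on their endpoint and would contract $M$. This is impossible since $H_m(M;\mathbb Z/2)\neq0$. So there are two distinct unit-speed minimizing geodesics $\gamma,\tilde\gamma:[0,L]\to M$ from $z$ to the same point, and
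\[
b:=\langle\dot\gamma(0),\dot{\tilde\gamma}(0)\rangle<1.
\]
Let $S$ be the set of $f\in A(C)$ for which there is $\lambda(f)\in\R$ such that
\[
[f]:=\sup_{0<t\leq L}t^{-2}\,|f(\tilde\gamma(t))-\lambda(f)t|<\infty.
\]
Then $S$ is a vector space, $\lambda(f)$ is unique and linear in $f$, and $[\,\cdot\,]$ is a seminorm on $S$. As $S$ is finite-dimensional,
\begin{equation}\label{eq:seminorm}
[f]\leq\kappa\|f\|_\infty\qquad\text{for all }f\in S.
\end{equation}

Assume that~\eqref{eq:shortcut} never holds. With $\Lambda$ from Lemma~\ref{lem:slide} and $s$ small, set $s':=L-\Lambda s$, $o:=\gamma(-s)$ and $o':=\gamma(s')$. Then $d(o,o')=s+s'$, and Lemma~\ref{lem:sandwich} provides $f_s\in A(C)$ with $u^-\leq f_s\leq u^+$. In particular $\|f_s\|_\infty\leq\kappa s^{1-p}$.

The point $z$ is interior to a minimizing geodesic from $o$ to $o'$. Hence $u^+$ and $u^-$ are smooth near $z$, where both have value $0$ and gradient $\dot\gamma(0)$. It follows that $f_s\in S$ and $\lambda(f_s)=b$. Fix $R>2\Lambda$. For small $s$, inequality~\eqref{eq:seminorm} gives
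\[
f_s(\tilde\gamma(Rs))\leq bRs+\kappa R^2s^{3-p}.
\]
On the other hand, passing through $\tilde\gamma(L)=\gamma(L)$ gives $d(o',\tilde\gamma(Rs))\leq s'-(R-2\Lambda)s$, so that
\[
f_s(\tilde\gamma(Rs))\geq u^-(\tilde\gamma(Rs))\geq(R-2\Lambda)s-O(s^2).
\]
Divide by $s$ and let $s\to0$. Since $p<2$, we obtain $(1-b)R\leq2\Lambda$, which is false for large $R$.
\end{proof}

\subsection{Polynomial lower bounds at the exponent two}

In this subsection the metric and the embedding $M\subset\R^k$ are fixed and arbitrary. Gradients are taken on $(M,g)$. The usual Hamilton--Jacobi lower bound for $W_2$ passes to $D_2$ when the subsolution is affine at each time.

\begin{lemma}\label{lem:verif}
Let $C$ be a convex realization whose affine functions are smooth on $M$. Let $t\mapsto f_t\in A(C)$ be $C^1$ on an interval, with $\partial_tf+\frac12|\nabla f|^2\leq0$ on $M$. Then, for $t<t'$ and $x,x'\in C$,
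\[
f_{t'}(x')-f_t(x)\leq\frac{D_2(x,x')^2}{2(t'-t)}.
\]
\end{lemma}

\begin{proof}
Along a smooth curve $\gamma$ in $M$ we have $\frac{\dd}{\dd t}f_t(\gamma(t))\leq\frac12|\dot\gamma|^2$. This proves the inequality on $M$, with $d$ in place of $D_2$. As $f_t$ and $f_{t'}$ are affine, integration against a coupling proves it on $C$, with $d_{*2}$ in place of $D_2$.

Now take a chain $(x_j)$ from $x$ to $x'$ and numbers $\ell_j>d_{*2}(x_{j-1},x_j)$ with sum $\ell$. Divide $[t,t']$ into intervals of lengths $(t'-t)\ell_j/\ell$. Summing over the links gives the bound $\ell^2/(2(t'-t))$, and we take the infimum.
\end{proof}

\noindent We need to approximate smooth functions by polynomials, with an error that vanishes along prescribed curves. The curves may meet, and the degree must not depend on them.

\begin{lemma}\label{lem:interp}
Let $\mathcal U$ be a bounded subset of $C^\infty([0,1]\times M)$, let $J,N\geq1$ be integers and let $\eta>0$. There is $n$ with the following property. For every $U\in\mathcal U$ and all $C^1$ curves $\gamma_0,\dots,\gamma_J:[0,1]\to M$ of speed at most $\operatorname{diam}M$, there is $F\in C^1([0,1];A(C_n))$ such that $e:=F-U$ satisfies, at every $(t,z)\in[0,1]\times M$,
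\[
|e|+|\partial_te|+|\nabla e|\leq\eta\min_{0\leq j\leq J}d(z,\gamma_j(t))^N.
\]
\end{lemma}

\begin{proof}
Using a tubular neighborhood and a cutoff, extend $\mathcal U$ to a bounded subset of $C^\infty([0,1]\times B)$, where $B\subset\R^k$ is a closed ball containing $M$. Let $\ell:=(J+1)(N+1)$. For $y=(y_1,\dots,y_\ell)\in B^\ell$, define $i$-linear forms on $\R^k$ by $T_0(t,z,y):=U(t,z)$ and
\[
T_i(t,z,y):=\int_0^1(D_zT_{i-1})\big(t,y_i+\sigma(z-y_i),y\big)\,\dd\sigma.
\]
Applying the fundamental theorem of calculus $\ell$ times gives
\begin{equation}\label{eq:newton}
U(t,z)=\sum_{i=0}^{\ell-1}T_i(t,y_{i+1},y)[z-y_1,\dots,z-y_i]+T_\ell(t,z,y)[z-y_1,\dots,z-y_\ell].
\end{equation}
The sum over $i$ is a polynomial in $z$ of degree less than $\ell$. As $U$ varies, the maps $T_\ell$ are bounded in $C^2([0,1]\times B^{\ell+1})$, hence precompact in $C^1$. Given $\eta'>0$, each of them is therefore $\eta'$-close in $C^1$ to one of finitely many polynomial maps.

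Define $F$ by replacing $T_\ell$ by this polynomial map in the right-hand side of~\eqref{eq:newton}, and by taking for $y$ the list in which each $\gamma_j(t)$ appears $N+1$ times. The degree of $F$ in $z$ is bounded independently of $U$ and of the curves. The error $e$ is an $\ell$-linear form of $C^1$ size $O(\eta')$, evaluated on the vectors $z-y_i$. After at most one differentiation, every term still contains at least $N$ factors $z-\gamma_j(t)$ for each $j$. Since $|z-\gamma_j(t)|\leq\kappa\,d(z,\gamma_j(t))$, it suffices to take $\eta'$ small.
\end{proof}

\noindent We next introduce a function which measures the proximity of the cut locus. Choose a smooth function $\tau$ on the unit tangent bundle with $\frac9{10}t_{\rm cut}\leq\tau<t_{\rm cut}$. For $z=\exp_ow$ with $|w|=d(o,z)>0$, set
\[
\rho_o(z):=10\min\Big\{1,\frac{|w|}{\tau(w/|w|)}\Big\},\qquad\text{and}\qquad\rho_o(o):=0.
\]
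This equals $10$ at cut points, so it is well defined. It is continuous in $(o,z)$. Where $0<\rho_o<10$, it is smooth in $(o,z)$ and homogeneous of degree one in $w$. Moreover,
\begin{equation}\label{eq:rhomid}
\rho_o(z)\leq50/9<6\qquad\text{if $z$ is the midpoint of a minimizing geodesic starting at $o$.}
\end{equation}
The following proposition is the main step of the construction.

\begin{proposition}\label{prop:minorant}
Let $J\geq1$, let $K\geq2$ be even and let $\eps>0$. There is $n_0$ with the following property. For all $n\geq n_0$, all $o\in M$ and all $Z=\{z_1,\dots,z_J\}\subset\{\rho_o\leq6\}$, repetitions allowed, there is $a\in A(C_n)$ such that
\[
a\leq\tfrac12D_2(o,\cdot)^2\ \text{ on }C_n,\qquad
a\geq\tfrac12d(o,\cdot)^2-\eps\,d(\cdot,Z)^K\ \text{ on }M.
\]
\end{proposition}

\begin{proof}
All constants below are independent of $o$ and $Z$. Write $\rho:=\rho_o$, $h:=\frac12d(o,\cdot)^2$ and $N:=(J+1)K$. Let $v_0:=0$ and $v_j:=\exp_o^{-1}z_j$, and set
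\[
\gamma_j(t):=\exp_o(tv_j),\qquad\Delta(t,z):=\min_{0\leq j\leq J}d(z,\gamma_j(t)).
\]
For a function $U$ on $[0,1]\times M$, define
\[
\HJ[U]:=t\,\partial_tU-U+\tfrac12|\nabla U|^2.
\]
Then $f=U/t$ satisfies $\partial_tf+\frac12|\nabla f|^2=t^{-2}\HJ[U]$. We will construct $U$, in a bounded subset of $C^\infty([0,1]\times M)$ independent of $o$ and $Z$, such that
\begin{equation}\label{eq:goal}
U(t,o)=0,\qquad\HJ[U]\leq-c\,\Delta^N,\qquad U(1,\cdot)\geq h-\tfrac\eps2\,d(\cdot,Z)^K.
\end{equation}
The construction uses three parameters $\Lambda$, $\delta$ and $\eta$, which are chosen in this order.

\smallskip

$\bullet$ \emph{Smoothing near the cut locus.} For each $\eta\in(0,1)$ there is $\tilde h\geq0$, bounded in $C^\infty(M)$ uniformly in $o$, with
\begin{equation}\label{eq:htilde}
\tilde h=h\ \text{ on }\{\rho\leq9\},\qquad|\tilde h-h|\leq\eta,\qquad\tfrac12|\nabla\tilde h|^2\leq(1+\eta)\tilde h.
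\end{equation}
To see this, mollify $d(o,\cdot)$ at scale $\sigma$ in a fixed finite atlas, and glue with a fixed partition of unity. The result $d_\sigma$ satisfies $|d_\sigma-d(o,\cdot)|\leq\kappa\sigma$ and $|\nabla d_\sigma|\leq1+\kappa\sigma$. Let $\zeta:[0,10]\to[0,1]$ be smooth, equal to $1$ on $[0,9]$ and to $0$ near $10$. Away from $o$, the function $\tilde d:=\zeta(\rho)d(o,\cdot)+(1-\zeta(\rho))d_\sigma$ satisfies the same two estimates, with a larger $\kappa$. Take $\tilde h:=\frac12\tilde d^2$ with $\sigma$ small.

\smallskip

$\bullet$ \emph{Definition of $U$.} On $\{\rho<10\}$ we use the normal coordinate $w=\exp_o^{-1}z$, and set
\[
G(t,z):=\prod_{j=0}^J|w-tv_j|^K.
\]
This is a homogeneous polynomial of degree $N$ in $(t,w)$. Choose smooth $\beta,\chi:[0,10]\to[0,1]$, where $\beta$ is nondecreasing, $\beta=0$ on $[0,7]$ and $\beta=1$ on $[8,10]$, while $\chi=1$ on $[0,8]$ and $\chi=0$ near $[9,10]$. Define
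\[
W:=\chi(\rho)\,G+\Lambda\,\beta(\rho)\,\tilde h^2,\qquad U:=\tilde h-\delta W.
\]
For fixed parameters these functions are uniformly bounded in $C^\infty$, and $U(t,o)=0$ because $v_0=0$. There is a constant $h_0>0$ with $h\geq2h_0$ on $\{\rho\geq7\}$. We require $\eta\leq h_0$, so that $\tilde h\geq h_0$ there.

\smallskip

$\bullet$ \emph{The region $\rho<9$.} Here $\tilde h=h$. By the Gauss lemma, $\nabla h$ is the radial field $w\cdot\partial_w$ and $\frac12|\nabla h|^2=h$. Hence
\[
\HJ[U]=-\delta\,\mathcal DW+\tfrac12\delta^2|\nabla W|^2,\qquad\text{where }\mathcal D:=t\,\partial_t+w\cdot\partial_w-1.
\]
By homogeneity,
\[
\mathcal DW=(N-1)\chi(\rho)G+\rho\chi'(\rho)G+\Lambda\big(3\beta(\rho)+\rho\beta'(\rho)\big)h^2.
\]
Fix $\Lambda\geq1$ such that $2\Lambda h^2\geq|\rho\chi'(\rho)|\,G$ on $\{8\leq\rho\leq9\}$. Then $\mathcal DW\geq W$. Inequality~\eqref{eq:glaeser}, applied to $\chi(\rho)G+\Lambda\beta(\rho)h^2$, gives $|\nabla W|^2\leq\kappa W$ in this region, with $\kappa$ independent of $\eta$. For $\delta\leq1/\kappa$ we obtain
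\begin{equation}\label{eq:strict}
\HJ[U]\leq-\tfrac12\delta W.
\end{equation}

$\bullet$ \emph{The region $\rho\geq9$.} Near this region $W=\Lambda\tilde h^2$. With $y:=\delta\Lambda\tilde h$, we have $U=(1-y)\tilde h$ and $\nabla U=(1-2y)\nabla\tilde h$. Require $\delta\Lambda(1+\frac12(\operatorname{diam}M)^2)\leq\frac14$, and then $\eta\leq\delta\Lambda h_0$. This ensures $\eta\leq y\leq\frac14$. By~\eqref{eq:htilde},
\[
\HJ[U]\leq\tilde h\big(-(1-y)+(1+\eta)(1-2y)^2\big)\leq\tilde h(\eta-2y)\leq-y\tilde h=-\delta W.
\]
So~\eqref{eq:strict} holds on all of $[0,1]\times M$.

\smallskip

$\bullet$ \emph{Proof of~\eqref{eq:goal}.} On $\{\rho\leq8\}$ we have $W\geq G\geq c\Delta^N$, because $d(z,\gamma_j(t))\leq\kappa|w-tv_j|$. On $\{\rho\geq8\}$ we have $W\geq h_0^2$. Together with~\eqref{eq:strict}, this gives the second property.

For the third, the uniform continuity of $\rho$ gives $c_0>0$ such that the balls $B(z_j,c_0)$ lie in $\{\rho<7\}$. On such a ball, $W(1,z)=G(1,z)\leq\kappa|w-v_j|^K\leq\kappa\,d(z,z_j)^K$ and $\tilde h=h$. Outside these balls, $d(z,Z)\geq c_0$. Hence, on all of $M$,
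\[
W(1,\cdot)\leq\kappa\,d(\cdot,Z)^K,\qquad|\tilde h-h|\leq\kappa\eta\,d(\cdot,Z)^K,
\]
with $\kappa$ independent of $\delta$ and $\eta$. Taking $\delta$ and then $\eta$ small enough proves~\eqref{eq:goal}.

\smallskip

$\bullet$ \emph{Passage to polynomials.} The parameters are now fixed. Apply Lemma~\ref{lem:interp} to the functions $U$ and the curves $\gamma_j$, with a tolerance $\eta'\leq1$, and call $n_0$ the resulting degree. We obtain $F\in C^1([0,1];A(C_{n_0}))$ with
\[
F(t,o)=0,\qquad|\HJ[F]-\HJ[U]|\leq\kappa\eta'\Delta^N,\qquad|F(1,\cdot)-U(1,\cdot)|\leq\kappa\eta'd(\cdot,Z)^K.
\]
The first identity holds because $\gamma_0\equiv o$. For $\eta'$ small, $\HJ[F]\leq0$, and $a:=F(1,\cdot)$ satisfies the required lower bound. For $n\geq n_0$, Lemma~\ref{lem:verif} applied to $F/t$ on $C_n$ gives $a(x)\leq D_2(o,x)^2/(2(1-t))$ for all $t\in(0,1)$. We conclude by letting $t\to0$.
\end{proof}

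\subsection{Metrics of finite type}

We will apply Proposition~\ref{prop:minorant} from both ends of a geodesic. The two errors must then be absorbed by the function
\[
E_{o,o'}(z):=\tfrac12d(o,z)^2+\tfrac12d(o',z)^2-\tfrac14d(o,o')^2\geq0,
\]
whose zeros are the midpoints of $o$ and $o'$. Let $\T_g\subset M^3$ be the compact set of triples $(o,o',z)$ with $E_{o,o'}(z)=0$. Near $\T_g$, the first two terms of $E$ are smooth in $(o,o',z)$, and the third does not depend on $z$.

Let $\mathcal E$ be the ring of germs of smooth functions at a point of an $m$-manifold, and $\mathfrak m$ its maximal ideal. The \emph{Milnor number} of $F\in\mathcal E$ is the real dimension of $\mathcal E/(\partial F)$, where $(\partial F)$ is the ideal generated by the partial derivatives of $F$.

\begin{definition}\label{def:finitetype}
The metric $g$ is of \emph{finite type} if, for every $(o,o',z)\in\T_g$, the germ of $E_{o,o'}$ at $z$ has finite Milnor number.
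\end{definition}

\noindent The Hessian of $E_{o,o'}$ at a midpoint $z$ is degenerate only if $o$ and $o'$ are conjugate along the minimizing geodesic through $z$. A metric without conjugate points is therefore of finite type, with all these Milnor numbers equal to $1$.

\begin{proposition}\label{prop:loja}
If $g$ is of finite type, there are $J\geq1$, an even $K\geq2$ and $c>0$ with the following property. For all $o,o'\in M$, there is a nonempty set $Z\subset\{\rho_o\leq6\}\cap\{\rho_{o'}\leq6\}$ of at most $J$ points such that
\[
E_{o,o'}\geq c\,d(\cdot,Z)^K\quad\text{on }M.
\]
\end{proposition}

\begin{proof}
Write $\theta=(o,o')$, fix $(\theta_0,z_0)\in\T_g$ and take coordinates $z^1,\dots,z^m$ near $z_0$. We use Malgrange's preparation theorem in the following form~\cite[Chapter~IV, \S3]{GG}. Let $\mathcal A$ be a finitely generated module over the smooth germs in $(\theta,z)$, and let $\mathfrak m_\theta$ be the ideal of germs in $\theta$ vanishing at $\theta_0$. If $\mathcal A/\mathfrak m_\theta\mathcal A$ is finite-dimensional, then $\mathcal A$ is finitely generated over the smooth germs in $\theta$.

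Take for $\mathcal A$ the ring of germs in $(\theta,z)$ modulo the ideal $(\partial_zE)$. The dimension of $\mathcal A/\mathfrak m_\theta\mathcal A$ is the Milnor number of $E_{\theta_0}$ at $z_0$, so the theorem applies. The Cayley--Hamilton theorem, applied to multiplication by $z^i$, gives monic polynomials $P_i(\theta,\cdot)$ with smooth coefficients and a common degree $\ell\geq1$, such that $P_i(\theta,z^i)\in(\partial_zE)$. With~\eqref{eq:glaeser}, we get
\[
|P_i(\theta,z^i)|^2\leq\kappa|\nabla E_\theta(z)|^2\leq\kappa E_\theta(z)
\]
on a neighborhood $\Theta\times Q$ of $(\theta_0,z_0)$, where $Q=Q_1\times\dots\times Q_m$ is a closed coordinate cube. By~\eqref{eq:rhomid}, we may assume that $\rho_o(z)\leq6$ and $\rho_{o'}(z)\leq6$ on this neighborhood.

For each complex root of $P_i(\theta,\cdot)$, take the nearest point of the interval $Q_i$, and let $R_i(\theta)$ be the set of these points. Then $|P_i(\theta,z^i)|\geq\operatorname{dist}(z^i,R_i(\theta))^\ell$ for $z^i\in Q_i$. The set $Z_\theta:=\prod_iR_i(\theta)\subset Q$ has at most $\ell^m$ points, and
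\[
E_\theta(z)\geq c\,d(z,Z_\theta)^{2\ell}\qquad\text{on }\Theta\times Q.
\]

Cover $\T_g$ by the interiors of finitely many such neighborhoods. Outside their union, $E$ is bounded below by a positive constant. Given $\theta$, let $Z$ be the union of the sets $Z_\theta$ over those neighborhoods for which $\theta\in\Theta$. It is nonempty because $o$ and $o'$ have a midpoint. As $d$ is bounded, the result follows with $K$ the largest of the exponents $2\ell$.
\end{proof}

\begin{proposition}\label{prop:generic}
On every closed manifold, the metrics of finite type form an open dense set.
\end{proposition}

\begin{proof}
$\bullet$ \emph{Jets of large Milnor number.} We recall an argument going back to Tougeron~\cite{Tou}. Let $\mathcal J_\ell$ be the space of $(\ell+1)$-jets of functions at $0\in\R^m$, modulo constants. By Nakayama's lemma, $F$ has Milnor number at most $\ell$ if and only if $\dim\mathcal E/((\partial F)+\mathfrak m^{\ell+1})\leq\ell$. This is a rank condition on the jet of $F$, and its failure defines an algebraic subset $\Sigma_\ell\subset\mathcal J_\ell$.

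Let $\ell':=(\ell+1)^m$. If $P$ is a polynomial of degree at most $\ell+1$, then $P+\sum_i(z^i)^{\ell+2}$ has Milnor number at most $\ell'$. Indeed, modulo its partial derivatives, every polynomial reduces to a combination of monomials with all exponents at most $\ell$. Thus $\Sigma_{\ell'}$, which lies over $\Sigma_\ell$, meets each fiber of $\mathcal J_{\ell'}\to\mathcal J_\ell$ in a proper algebraic subset. Its codimension is therefore larger than that of $\Sigma_\ell$. So we can fix $\ell\geq1$ with $\operatorname{codim}\Sigma_\ell>3m$.

\smallskip

$\bullet$ \emph{Openness.} Suppose that $g_j\to g$, and that each $\T_{g_j}$ contains a triple with infinite Milnor number. A subsequence of these triples converges to a triple of $\T_g$, and in a fixed chart the corresponding jets of $E$ converge. All the sets $\Sigma_i$ are closed, so the limit has infinite Milnor number.

\smallskip

$\bullet$ \emph{Variations of the metric.} Fix any $g$, and $(o,o',z)\in\T_g$ with $L:=d(o,o')>0$. For a smooth symmetric $2$-tensor $\dot g$, let $V[\dot g]$ be the germ at $z$ of the derivative at $\lambda=0$ of $\frac12d(o,\cdot)^2+\frac12d(o',\cdot)^2$, computed with the metric $g+\lambda\dot g$. We claim that every germ is of the form $V[\dot g]$.

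Use polar coordinates $(t,\omega)$ centered at $o$. Let $\psi$ be a smooth function of $\omega$ supported near $\omega(z)$, and let $b$ be a smooth function of integral $1$ supported in $(L/8,L/4)$. The support of $\dot g=2b(t)\psi(\omega)g$ misses the minimizing geodesics from $o'$ to points near $z$. The first variation of length then gives $V[\dot g]=t\,\psi(\omega)$.

Next, let $\xi$ be a smooth function supported near $z$, and let $\dot g$ be the Lie derivative of $g$ along $\xi\partial_t$. The flow of this field fixes $o$ and $o'$, so $V[\dot g]=\xi\,\partial_tE_{o,o'}$.

Along the minimizing geodesic through $z$ we have $E_{o,o'}=(t-L/2)^2$. Hence $(\partial_tE_{o,o'},\omega)$ is a coordinate system near $z$, whose first coordinate vanishes at $z$. By Hadamard's lemma applied to $u/t$, every germ $u$ can be written as $t\,\psi(\omega)+\xi\,\partial_tE_{o,o'}$. This proves the claim.

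\smallskip

$\bullet$ \emph{Density.} By the claim, each triple of $\T_g$ with $o\neq o'$ has a neighborhood in $M^3$ on which the jets of finitely many $V[\dot g_i]$ span $\mathcal J_\ell$. Each triple $(o,o,o)$ has a neighborhood on which the coordinate Hessian of $E$ is invertible. After shrinking them, cover $\T_g$ by finitely many neighborhoods of these two kinds. Let $\dot g_1,\dots,\dot g_q$ be all the tensors involved, and set $g_\lambda:=g+\sum_i\lambda_i\dot g_i$.

For small $\lambda\in\R^q$, these neighborhoods cover $\T_{g_\lambda}$. On those of the second kind, the Milnor number remains at most $1$. On those of the first kind, the map sending $(\lambda,o,o',z)$ to the jet at $z$ of $E_{o,o'}$ for $g_\lambda$ is a submersion into $\mathcal J_\ell$. The algebraic set $\Sigma_\ell$ is a finite union of submanifolds of codimension greater than $3m$. Its preimage is thus a finite union of submanifolds of dimension less than $q$, and projects to a null subset of $\R^q$. Hence $g_\lambda$ is of finite type for almost every small $\lambda$.
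\end{proof}

\subsection{A metric that no exponent extends}

The last ingredient is Radon's theorem: any $N+2$ points of an $N$-dimensional affine space can be split into two sets whose convex hulls meet. We build a metric for which every such partition of a finite subset of a fixed infinite set gives a shortcut.

\begin{proposition}\label{prop:bad}
Let $m\geq3$. There are a Riemannian metric on $M$ and an infinite set $Y\subset M$ with the following property. For all disjoint nonempty finite sets $A,A'\subset Y$, there are $o,o'\in M$ such that
\begin{equation}\label{eq:bad}
d(o,\cdot)\leq\tfrac\pi2\ \text{ on }A,\qquad d(o',\cdot)\leq\tfrac\pi2\ \text{ on }A',\qquad d(o,o')>\pi.
\end{equation}
On the sphere $S^m$, this metric can be taken arbitrarily close to the round one.
\end{proposition}

\begin{proof}
We start with the round unit sphere $(S^m,g_0)$. As $m\geq3$, it contains two great circles $\Gamma,\Gamma'$ lying in orthogonal planes. Let $Y$ be a countably infinite subset of a short arc of $\Gamma$, and enumerate the pairs $(A_i,A_i')$ of disjoint nonempty finite subsets of $Y$. Choose $o_i\in\Gamma'$ and $s_i\in(0,1)$ such that all the closed balls of radius $s_i$ centered at $o_i$ and at $-o_i$ are pairwise disjoint.

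For each $i$, write the points of the sphere as $(\cos t)\,o_i+(\sin t)\,\omega$, where $t\in[0,\pi]$ and $\omega$ is in the equator $S^m\cap o_i^\perp$. This equator contains $Y$. Choose on it a smooth function $\psi_i$ with values in $[0,1]$, equal to $0$ on $A_i$ and to $1$ on $A_i'$. Let $b_i\geq0$ be smooth, nonzero and compactly supported in $(0,s_i)$. Set
\[
\phi_i:=b_i(t)\,\psi_i(\omega)+b_i(\pi-t)\,(1-\psi_i(\omega)),\qquad g_1:=\Big(1+\sum_i\sigma_i\phi_i\Big)^2g_0.
\]
We take $\sigma_i>0$ so small that the series converges in $C^\infty$, with a sum as small as desired.

Every half great circle from $o_i$ to $-o_i$ meets $\{\phi_i>0\}$, and every other path between these points has $g_0$-length greater than $\pi$. Since the distance is attained, $d_{g_1}(o_i,-o_i)>\pi$.

Now consider the quarter circles from $o_i$ to the points of $A_i$, and from $-o_i$ to the points of $A_i'$. The function $\phi_i$ vanishes on them. For $j\neq i$, their points $z$ satisfy $|\langle z,o_j\rangle|\leq|\langle o_i,o_j\rangle|<\cos s_j$, so $\phi_j$ vanishes on them too. Their $g_1$-length is thus $\pi/2$, which proves~\eqref{eq:bad} on the sphere.

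\smallskip

For a general $M$, pick $q\in\Gamma$ outside the closure of $Y$. All the quarter circles above avoid a fixed neighborhood of $q$. Let $\chi\geq0$ be smooth and supported in this neighborhood, with $\chi(q)>0$. Let $\Pi:M\to S^m$ be a smooth map which sends an open ball diffeomorphically onto $S^m\setminus\{q\}$, and its complement to $q$. For any metric $g_M$ on $M$, the tensor $g:=\Pi^*g_1+(\chi\circ\Pi)g_M$ is a Riemannian metric. The map $\Pi$ is $1$-Lipschitz for it, and the preimages of the quarter circles still have length $\pi/2$. So~\eqref{eq:bad} holds for $\Pi^{-1}(Y)$.
\end{proof}

We can now assemble the proof of the main result.

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Part (i) is Proposition~\ref{prop:below}.

For (ii), we take the metrics of finite type, which form an open dense set by Proposition~\ref{prop:generic}. Let $J,K,c$ be given by Proposition~\ref{prop:loja}, and $n_0$ by Proposition~\ref{prop:minorant} with $\eps=c/2$. Let $n\geq n_0$ and $o,o'\in M$, and let $Z$ be the set given by Proposition~\ref{prop:loja}. Applying Proposition~\ref{prop:minorant} to $(o,Z)$ and to $(o',Z)$ gives $a,a'\in A(C_n)$ with
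\[
a+a'\geq\tfrac14d(o,o')^2+E_{o,o'}-c\,d(\cdot,Z)^K\geq\tfrac14d(o,o')^2\qquad\text{on }M.
\]
As $a+a'$ is affine, it is at least $\frac14d(o,o')^2$ on all of $C_n$. Let $x$ be a $D_2$-midpoint of $o$ and $o'$, given by Proposition~\ref{prop:basic}. Then
\[
\tfrac14d(o,o')^2\leq a(x)+a'(x)\leq\tfrac12D_2(o,x)^2+\tfrac12D_2(o',x)^2=\tfrac14D_2(o,o')^2.
\]
So $D_2$ extends $d$, and so does $D_p$ for all $p\in[2,\infty]$.

For (iii), take the metric of Proposition~\ref{prop:bad} and any convex realization $C$. Radon's theorem gives disjoint nonempty finite sets $A,A'\subset Y$ and a point $x\in\conv A\cap\conv A'$. Let $o,o'$ be as in~\eqref{eq:bad}. The point $x$ is represented by a measure on $A$ and by a measure on $A'$. Hence $d_{*p}(o,x)\leq\pi/2$ and $d_{*p}(x,o')\leq\pi/2$ for every finite $p$, and $D_\infty(o,o')\leq\pi<d(o,o')$.
\end{proof}

\section{Applications to moment constraints and quantum states}\label{sec:appli}

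\subsection{Classical transport with moment constraints}

Let $\phi_1,\dots,\phi_N$ be any continuous test functions on a closed Riemannian manifold. Adding them to the coordinates defining $C_2$ gives a convex realization. For $p<2$, Theorem~\ref{theo:main}\,(i) therefore provides $o,o'\in M$ and $\mu,\nu\in\Pc(M)$ such that
\[
\int\phi_i\,\dd\mu=\int\phi_i\,\dd\nu\quad(1\leq i\leq N),\qquad W_p(\delta_o,\mu)+W_p(\nu,\delta_{o'})<d(o,o').
\]
Thus, when the intermediate marginal of two successive transports is matched only through moments, as in~\cite{ACEL}, no finite family of test functions is exact for all pairs of Dirac masses. For $p\geq2$ and a metric of finite type, part (ii) gives one finite family which is exact for all such pairs and any number of intermediate marginals.

\subsection{Mixtures of identical copies of a pure state}

Let $\HH$ be a complex Hilbert space with $2\leq\dim\HH<\infty$. The set $\purest$ of rank-one orthogonal projectors is a closed submanifold of the real vector space of Hermitian operators. For $n\geq1$, the set
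\[
\dens^{(n)}:=\conv\{P^{\otimes n}\;:\;P\in\purest\}
\]
is a convex realization of $\purest$. For $n=1$ it is the quantum state space, which is stable, and $d_{*p}$ is then the semi-distance of Beatty and Stilck Fran\c{c}a~\cite[Section~3.3]{Bor}. For $n\geq2$, partial traces identify $\dens^{(n)}$ with $C_n$. Theorem~\ref{theo:main} gives the following.

\begin{corollary}
Let $d$ be the distance of a Riemannian metric on $\purest$. If $1\leq p<2$, then for every $n\geq1$, $D_p$ does not extend $d$ on $\dens^{(n)}$. If $p\geq2$ and the metric is of finite type, then $D_p$ extends $d$ on $\dens^{(n)}$ for all large $n$.
\end{corollary}

\noindent For the Fubini--Study distance $d^{\rm FS}(P,Q)=\arccos\sqrt{\operatorname{Tr}PQ}$, sub-extension is proved in~\cite[Corollary~3.6]{Bor}. We end by measuring the loss
\[
e_{p,n}:=\max_{\purest\times\purest}\big(d^{\rm FS}-D_p\big),
\]
where $D_p$ is computed on $\dens^{(n)}$. The case $p\geq2$ below can also be deduced from standard properties of Uhlmann's fidelity~\cite{Uhl}, and is included for comparison.

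\begin{proposition}\label{prop:FS}
If $p\geq2$, then $e_{p,n}=0$ for all $n\geq1$. If $1\leq p<2$, then
\[
\frac{c_p}n\leq e_{p,n}\leq\frac\kappa n\qquad\text{for all }n\geq1,
\]
where $c_p>0$ depends only on $p$ and $\kappa$ is an absolute constant.
\end{proposition}

\begin{proof}
We work with $d:=2d^{\rm FS}$, which has diameter $\pi$. For $o\in\purest$ and $d_o:=d(o,\cdot)$, the function $\cos d_o(P)=2\operatorname{Tr}(oP)-1$ is affine in $P$.

\smallskip

$\bullet$ \emph{The case $p\geq2$.} For $0<t<\pi$, the affine functions $f_t:=\frac t2+\frac{\cos t-\cos d_o}{\sin t}$ satisfy
\[
\partial_tf+\tfrac12|\nabla f|^2=-\frac{(\cos t-\cos d_o)^2}{2\sin^2t}\leq0.
\]
Along a unit-speed geodesic $\gamma$ starting at $o$, we have $f_t(\gamma(t))=t/2$. Lemma~\ref{lem:verif} gives $D_2(\gamma(t),\gamma(t'))\geq t'-t$ for $0<t<t'<\pi$, and we conclude by continuity.

\smallskip

$\bullet$ \emph{The upper bound.} Convolve the $2\pi$-periodic extension of $|\theta|$ with a Jackson kernel~\cite[Chapter~7]{DL}. This gives an even $1$-Lipschitz trigonometric polynomial $T$ of degree at most $n$, within $\kappa/n$ of $|\theta|$ on $[-\pi,\pi]$. The function $T\circ d_o$ is a polynomial of degree at most $n$ in $\cos d_o$, so it belongs to $A(\dens^{(n)})$. It is $1$-Lipschitz for $d$, hence for $d_{*1}$ by integration, hence for $D_1$. Therefore $D_p(o,o')\geq T(d(o,o'))-T(0)\geq d(o,o')-2\kappa/n$.

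\smallskip

$\bullet$ \emph{The lower bound.} Take orthonormal vectors $\psi_0,\psi_1$, and let $\gamma(\theta)$ be the projector on $\cos(\theta/2)\psi_0+\sin(\theta/2)\psi_1$. Set $o:=\gamma(0)$ and $o':=\gamma(\pi)$. For $|\theta|\leq\pi$, the point $\gamma(\theta)$ is at distance $|\theta|$ from $o$ and $\pi-|\theta|$ from $o'$.

Let $s:=\alpha/n$ with $0<\alpha<1$, and assume that $D_p(o,o')\geq\pi-s/2$. Let $f$ be given by Lemma~\ref{lem:sandwich}, with $s'=\pi-s$ and $\eps=s/2$. Then $T:=f\circ\gamma$ is a trigonometric polynomial of degree at most $n$. For $\alpha$ small, it satisfies
\begin{equation}\label{eq:threepoints}
T(0)\leq-s/p,\qquad T(\pm2s)\geq s-O(s^2)-s/2\geq0.
\end{equation}
The same lemma gives, on $[-\pi,\pi]$ and hence on $\R$ by periodicity,
\[
|T(\theta)|\leq\kappa\big(s+s^{1-p}|\theta|^p\big)\leq\kappa s\alpha^{-p}\big(1+|n\theta|^p\big).
\]
The entire function $S(\theta):=T(\theta)\big(\frac{\sin n\theta}{n\theta}\big)^2$ has exponential type at most $3n$, and is bounded on $\R$ by $\kappa s\alpha^{-p}$. Bernstein's inequality for such functions~\cite[Chapter~11]{Boa} gives $\|S''\|_\infty\leq(3n)^2\|S\|_\infty$. With~\eqref{eq:threepoints},
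\[
\frac{2s}p\leq S(2s)+S(-2s)-2S(0)\leq4s^2\|S''\|_\infty\leq\kappa s\alpha^{2-p}.
\]
This fails for a small $\alpha$ depending only on $p$. For this $\alpha$, we thus have $d(o,o')-D_p(o,o')>\alpha/(2n)$.
\end{proof}

\end{document}
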